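\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\E{\mathbb{E}}
\def\cO{\mathcal{O}}
\def\cU{\mathcal{U}}
\def\cD{\mathcal{D}}
\def\tb{t_{\mathrm{bal}}}

\title[Balancing time of Random Local Search]{The Balancing Time of Random Local Search in Heterogeneous and Homogeneous Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Under {\it Random Local Search (RLS)}, each of $n$ clients samples one of $m$ servers uniformly at unit rate, and moves there if her service improves. For identical servers, Ganesh et al.\ bounded the mean time to reach balance by $O(\log m\,(\log m+m^2/n))$, and Berenbrink et al.\ improved this to $O(\log m+m^2/n)$. Ganesh et al.\ left open the case of unequal servers.

We first treat arbitrary capacities. We identify an explicit function $T$ of the capacities such that the worst-case mean time to reach an exact Nash equilibrium lies between $T-2m/q$ and $(1+\epsilon)T+O_\epsilon((m/q)\log(e\rho))$. Here $q$ is the slowest server's proportional share of the clients, and $\rho$ is the ratio of the extreme capacities. When the last term is small compared with $T$, no migration rule using the same samples is asymptotically faster than RLS. We then return to identical servers and determine the order of the balancing time for all $n\ge m$. As $m\to\infty$, we find this time up to an additive $o(1)$ when $n\gg m^{3/2}\sqrt{\log m}$, and we show that it is $(1+o(1))(\log m+\frac{\pi^2}{6}\frac{m^2}{n+m})$ whenever $m$ divides $n$.
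\end{abstract}

\maketitle

\section{Introduction}

In many shared systems a client learns the load of a resource only by trying it. A radio choosing among frequency bands is a typical example. A simple way to balance such a system is {\it Random Local Search (RLS)}: every client occasionally probes a random server, and moves if she would be served faster there. With a fixed population, these moves end in a Nash equilibrium, which we call a balanced state. The question is how long this takes.

For $n$ clients and $m$ identical servers, Ganesh, Lilienthal, Manjunath, Prouti\`ere and Simatos \cite{GLMPS} proved that the mean time is $O(\log m\,(\log m+m^2/n))$. The best bound we know of is $O(\log m+m^2/n)$, due to Berenbrink, Kling, Liaw and Mehrabian \cite{BKLM}. It has the right order when $m$ divides $n$. Both proofs use the symmetry between servers, and the case of unequal capacities is posed as an open problem in \cite{GLMPS}. The difficulty is that clients sample uniformly, while the allocation they must reach can be very far from uniform.

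This paper addresses that problem, and also sharpens the result for identical servers. Write $\tb$ for the mean time to reach balance from the worst initial state. We prove the following.
\begin{itemize}
\item {\it Heterogeneous systems.} For capacities $\mu_1\ge\dots\ge\mu_m>0$, let
\begin{equation}\label{eq:T}
T=\max_{1\le k<m}\ \frac mk\,\log\frac{\mu_1+\dots+\mu_m}{\mu_{k+1}+\dots+\mu_m},
\qquad \Lambda=\frac mq\log(e\rho),
\end{equation}
where $q=n\mu_m/\sum_i\mu_i$ and $\rho=\mu_1/\mu_m$. For all $m$, $n$, $\mu$ and $\epsilon\in(0,1]$,
\[
T-2m/q\le \tb\le(1+\epsilon)T+O(\epsilon^{-9}\Lambda).
\]
Thus $\tb\sim T$ whenever $\Lambda=o(T)$. The lower bound applies to every migration rule that uses the same samples, so RLS is asymptotically optimal in this regime. For identical servers, $T=\frac m{m-1}\log m$ and $\Lambda=m^2/n$, so the bound of \cite{BKLM} is a special case. An example shows that the factor $\log(e\rho)$ cannot be dropped.
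\item {\it Homogeneous systems.} Let $n\ge m$, let $p$ be an integer nearest to $n/m$, and let $d=|n-pm|$. Then $\tb$ has order $\log m+\frac{m^2}n\frac{\log(d+2)}{d+1}$. If $m\to\infty$ and $n\gg m^{3/2}\sqrt{\log m}$, we obtain the much finer estimate
\[
\tb=\log m+\frac m{p+1}\sum_{k\ge1}\frac1{k(k+d)}+o(1).
\]
When $m$ divides $n$, we find $\tb$ up to a factor $1+o(1)$ as $m\to\infty$, with no growth condition on $n$.
\end{itemize}

Section 2 sets up the model. Heterogeneous systems are analyzed in Section 3 and homogeneous ones in Section 4. Section 5 reviews earlier work, and Section 6 concludes.

\section{Model description and notation}

There are $n\ge1$ clients and $m\ge2$ Processor Sharing servers, with capacities $\mu_1\ge\dots\ge\mu_m>0$. The system is {\it homogeneous} if all capacities are equal. Let $N_i(t)$ be the number of clients at server $i$ at time $t$, taken right-continuous. Each client has an independent Poisson clock of rate $1$; another common rate would only rescale time. When the clock of a client at $i$ rings, she samples $j$ uniformly from all $m$ servers, and moves if and only if $\mu_j/(N_j+1)>\mu_i/N_i$.

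A state is {\it balanced} if no move is possible. In a homogeneous system this means that $|N_i-N_j|\le1$ for all $i,j$. We define
\[
\tau=\inf\{t\ge0: N(t)\text{ is balanced}\},\qquad \tb=\max_{N(0)}\E[\tau].
\]

The {\it share} of server $i$ is the real number $c_i=n\mu_i/\sum_j\mu_j$, so that $q=c_m$ and $c_1=\rho q$. For a vector $x$ and a set $A$ of servers, we write $x_A=\sum_{i\in A}x_i$ and $\lVert x\rVert=\sum_i|x_i|$. Logarithms are natural, $x^+=\max\{x,0\}$, and $\log^+x=(\log x)^+$. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

Among sets of a given size, the slowest servers have the smallest total share. Hence \eqref{eq:T} gives
\begin{equation}\label{eq:iso}
\frac{|A^c|}m\ge\frac1T\log\frac n{c_A}\qquad\text{for every nonempty set }A.
\end{equation}
Set $L=\log(n/q)$. Since $n/q=\sum_i\mu_i/\mu_m$, and taking $k=m-1$ in \eqref{eq:T},
\begin{equation}\label{eq:L}
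\max\{\log m,\log\rho\}\le L\le\min\{T,\log(m\rho)\}.
\end{equation}

\medskip\noindent{\bf Levels.} Give server $i$ a {\it slot} at each height $k/c_i$, $k=1,2,\dots$, and call its lowest $N_i$ slots occupied. Every move vacates a slot and fills a strictly lower one. For a level $h>0$, put $b_i(h)=\lfloor hc_i\rfloor$ and
\begin{align*}
E_h&=\sum_i(N_i-b_i(h))^+, & \cO_h&=\{i:N_i>b_i(h)\},\\
V_h&=\sum_i(b_i(h)-N_i)^+, & \cU_h&=\{i:N_i<b_i(h)\}.
\end{align*}
Thus $E_h$ counts the occupied slots above $h$, and $V_h$ counts the vacant slots at or below $h$. Neither ever increases, and $E_h-V_h=n-\sum_ib_i(h)$. Both drop by one exactly when a client in $\cO_h$ samples a server in $\cU_h$, since such a move is always accepted. This happens at rate
\begin{equation}\label{eq:R}
R_h=N_{\cO_h}\,|\cU_h|/m .
\end{equation}
We also have
\begin{equation}\label{eq:max}
E_h\ge N_A-b_A(h)\ \text{ for all }A,\quad\text{with equality for }A=\cO_h\text{ and }A=\cU_h^c.
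\end{equation}

\medskip\noindent{\bf A drift bound.} Let $Y\ge0$ be a function of the state that no move increases. Let $\cD Y$ be the sum, over all possible moves, of the rate of the move times the decrease it causes in $Y$. Suppose that $Y>0$ and $\cD Y\ge f(Y)$ before a stopping time $\sigma$, where $f$ is positive and nondecreasing on $(0,\infty)$. Then
\begin{equation}\label{eq:drift}
\E[\sigma]\le\int_0^{Y(0)}\frac{dx}{f(x)}.
\end{equation}
Indeed, a move from $Y$ to $Y'$ lowers $\int_0^Ydx/f(x)$ by at least $(Y-Y')/f(Y)$. So this integral has drift at most $-1$ before $\sigma$, and Dynkin's formula applies. This is the usual variable drift bound \cite{J}.

\section{Heterogeneous systems}

In this section the capacities and the number of clients are arbitrary.

\subsection{Time to reach balance}

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that, for all $m\ge2$, $n\ge1$, all positive capacities and all $\epsilon\in(0,1]$,
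\[
T-\frac{2m}q\ \le\ \tb\ \le\ (1+\epsilon)\,T+C\epsilon^{-9}\Lambda .
\]
The lower bound holds for any migration rule under which a client can move only to servers that she has sampled.
\end{theorem}

\begin{proposition}\label{pr:example}
Let $2\le\rho\le m$ and $p\ge1$ be integers. If $\mu=(\rho,1,\dots,1)$ and $n=p(\rho+m-1)+\rho-1$, then $\tb\ge\Lambda/4$. Consequently $\tb=\Theta(T+\Lambda)$ for these systems.
\end{proposition}

\noindent\emph{Remarks}
\begin{enumerate}
\item Along any sequence of systems with $\Lambda/T\to0$, we have $\tb/T\to1$. In particular, $\tb\to T$ when the servers are fixed and $n\to\infty$. Even a central controller that knew all future samples could not improve on this limit.
\item The maximum in \eqref{eq:T} locates the bottleneck. If half of the servers have capacity $\rho$ and half have capacity $1$, then
\[
T=\max\Big\{2\log(1+\rho),\ \frac m{m-1}\log\frac{m(1+\rho)}2\Big\}.
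\]
The first term is the time for enough clients to find the fast half. The second is the time for enough clients to leave a single slow server.
\item One might expect the bound of \cite{BKLM} to generalize to $O(T+m/q)$. This is false. The inequality $\log(1+\rho x)\le\rho\log(1+x)$ shows that $T\le2\rho\log m$. So for $p=1$ and $\rho=\lfloor\sqrt m\rfloor$, the system of Proposition~\ref{pr:example} has $T+m/q=O(m)$, whereas $\tb=\Theta(m\log m)$.
\end{enumerate}

\subsection{Proofs}

The upper bound rests on the following idea. Suppose that a set $A$ consists of the servers with the largest ratios $N_i/c_i$, and that all moves out of $A$ are accepted. By \eqref{eq:iso}, each client then leaves $A$ at rate at least $T^{-1}\log(n/c_A)$. This suggests the bound
\[
N_A(t)\le n\,(c_A/n)^{t/T},
\]
which is trivial at time $0$ and gives $N_A\le c_A$ at time $T$. Rounding and randomness prevent it from holding exactly. We show that it holds for all sets at once if we slow it down slightly and add a concave correction. A second argument then leads from near balance to exact balance.

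\subsubsection{Reaching near balance}

Let $\ell=5\log(mn)$, and write $\bar y=\min\{y,n-y\}$ for $y\in[0,n]$. Define
\[
a(v)=\min\{v/q,m\}+\ell\min\{v/q,1\},\qquad
r(y)=\int_0^{n/2}\min\{v,\bar y\}\,\frac{a(v)}{v^2}\,dv .
\]
The first term of $a$ will pay for rounding and the second for random fluctuations. The function $a$ is nondecreasing, and $a(v)/v$ is nonincreasing. The function $r$ is continuous and concave on $[0,n]$, symmetric about $n/2$, and zero at $0$ and $n$. For $0<y<n$,
\begin{equation}\label{eq:r1}
r''(y)=-a(\bar y)/\bar y^2,\qquad r(y)\ge\int_0^{\bar y}\frac{a(v)}v\,dv\ge a(\bar y).
\end{equation}
Direct integration, using $mq\le n\le m\rho q$, gives
\begin{equation}\label{eq:r2}
\max r\le m\log(e\rho)+\ell(1+L),\qquad r(q)\le2\ell+2+\log m\le3\ell .
\end{equation}

\begin{lemma}\label{le:barrier}
Let $0<\delta\le1/20$, $\kappa=8\delta^{-4}$ and $T'=(1+8\delta)T$. From any initial state, with probability at least $1-(mn)^{-2}$,
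\[
|N_A(T')-c_A|\le\kappa\,r(c_A)\qquad\text{for all sets }A .
\]
\end{lemma}

\begin{proof}
{\it Step 1: a good event.} We claim that, with the stated probability,
\begin{equation}\label{eq:good}
\int_s^tR_h(u)\,du\le(1+\delta)\big(E_h(s)-E_h(t)+\ell/\delta\big)
\quad\text{for all }h>0,\ 0\le s\le t.
\end{equation}
Fix $h$. Let $\sigma_j$ be the time of the $j$th drop of $E_h$, with $\sigma_0=0$. On $\{\sigma_j<\infty\}$, the process
\[
(1+\delta)^{-(E_h(\sigma_j)-E_h(t))}\exp\Big(\frac\delta{1+\delta}\int_{\sigma_j}^tR_h(u)\,du\Big),\qquad t\ge\sigma_j,
\]
is a nonnegative martingale started at $1$. The probability that it ever exceeds $e^\ell$ is at most $e^{-\ell}$. If it does not, then \eqref{eq:good} holds for $s=\sigma_j$, and hence for all $s\in[\sigma_j,\sigma_{j+1})$. Only $j<n$ matters, since $R_h=0$ after $n$ drops.

The processes $E_h$ and $R_h$ depend on $h$ only through $(\min\{b_i(h),n+1\})_i$. This vector is monotone in $h$, so it takes at most $m(n+1)+1\le3mn$ values. Thus \eqref{eq:good} fails with probability at most $3mn^2e^{-\ell}\le(mn)^{-2}$. From now on we assume \eqref{eq:good}, and the argument is deterministic.

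\smallskip
{\it Step 2: the barrier.} For $0<t\le T'$ and $y\in[0,n]$, let
\[
g_t(y)=n(y/n)^{t/T'}+\kappa r(y),
\]
and let $g_0=n+\kappa r$. Then $g_t(y)$ is concave in $y$ and nonincreasing in $t$. We show that $N_A(t)<g_t(c_A)$ for all $t\le T'$ and all nonempty proper subsets $A$. Applying this at time $T'$ to $A$ and to $A^c$ proves the lemma.

Suppose that this fails. By right-continuity there is a first time $t\le T'$ at which $N_A(t)\ge g_t(c_A)$ for some nonempty proper subset $A$. We have $t>0$, and
\begin{equation}\label{eq:before}
N_S(u)\le g_u(c_S)\qquad\text{for all sets $S$ and all }u<t.
\end{equation}
Put
\[
y=c_A,\qquad \alpha=a(\bar y),\qquad J=\alpha/\delta^2 .
\]
Since $\bar y\ge q$, we have $\alpha\ge\ell$. Since $g_t(y)\le N_A(t)\le n$, \eqref{eq:r1} gives $g_0(y)-g_t(y)\ge\kappa\alpha>J$. So we can choose $s\in(0,t)$ with
\[
g_s(y)=g_t(y)+J.
\]
We will contradict \eqref{eq:good} on the interval $[s,t]$, at the level $h=g_s'(y)$.

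Consider the gap between $g_s$ and its tangent at $y$,
\[
B(z)=g_s(y)+h(z-y)-g_s(z),\qquad z\in[0,n].
\]
It is convex, with $B(y)=B'(y)=0$. If $|z-y|\le\delta\bar y$, then $\bar z\le(1+\delta)\bar y$, and \eqref{eq:r1} gives $B''(z)\ge\kappa\alpha/(2\bar y^2)$. Hence $B(y\pm\delta\bar y)\ge\kappa\alpha\delta^2/4=2J$. Writing $\xi=|z-y|/\bar y$, convexity yields
\begin{equation}\label{eq:B}
B(z)\ge2J\xi/\delta\qquad\text{whenever }\xi\ge\delta .
\end{equation}
In particular $h(n-y)=B(n)+n-g_s(y)\ge2J-J>0$. So $h>0$, and $h$ is a valid level.

\smallskip
{\it Step 3: locating the sets $\cO_h$ and $\cU_h^c$.} Fix $u\in[s,t)$. Let $S$ be either $\cO_h(u)$ or $\cU_h(u)^c$, and put $z=c_S$ and $\xi=|z-y|/\bar y$. We have $c_{S\setminus A}\le\min\{z,n-y\}\le(1+\xi)\bar y$. Therefore
\[
|S\setminus A|\le\min\{c_{S\setminus A}/q,\,m\}\le a((1+\xi)\bar y)\le(1+\xi)\alpha,
\]
and
\[
b_A(h)-b_S(h)=b_{A\setminus S}(h)-b_{S\setminus A}(h)\le h(y-z)+(1+\xi)\alpha .
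\]
Use the monotonicity of $E_h$, then \eqref{eq:max}, and then \eqref{eq:before} together with $g_u\le g_s$. This gives
\begin{align}
0\le E_h(u)-E_h(t)&\le N_S(u)-g_t(y)-h(z-y)+(1+\xi)\alpha\label{eq:key1}\\
&\le J-B(z)+(1+\xi)\alpha.\label{eq:key2}
\end{align}
If $\xi\ge\delta$, then $J+(1+\xi)\alpha\le(1+\delta^2+\delta^3)J\xi/\delta$. By \eqref{eq:B} this is less than $B(z)$, which contradicts \eqref{eq:key2}. Hence, for both choices of $S$,
\begin{equation}\label{eq:close}
|c_S-y|<\delta\bar y .
\end{equation}
Taking $u=s$ in \eqref{eq:key2}, we also obtain
\begin{equation}\label{eq:drops}
E_h(s)-E_h(t)\le J+2\alpha .
\end{equation}

\smallskip
{\it Step 4: the rate at level $h$.} Let $G=n(y/n)^{s/T'}$ and $\omega=\log(n/y)$. Concavity and $g_s(0)=0$ give $hy\le g_s(y)$. So \eqref{eq:key1} and \eqref{eq:close}, applied to $S=\cO_h(u)$, show that
\[
N_S(u)\ge g_t(y)-\delta hy-2\alpha\ge(1-\delta)g_s(y)-J-2\alpha\ge(1-\delta)G .
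\]
The last step uses $g_s(y)\ge G+\kappa\alpha$.

Next, note that $\bar y/y\le2\omega$. For $y\le n/2$ this holds because $\omega\ge\log2$, and for $y>n/2$ because $\omega\ge(n-y)/n$. So \eqref{eq:iso} and \eqref{eq:close}, applied to $S=\cU_h(u)^c$, give
\[
\frac{|\cU_h(u)|}m\ge\frac1T\log\frac n{y+\delta\bar y}\ge\frac{(1-2\delta)\,\omega}T .
\]
By \eqref{eq:R}, $R_h(u)\ge(1-3\delta)G\omega/T$ throughout $[s,t)$. The choice of $s$ gives
\[
J=G\big(1-e^{-\omega(t-s)/T'}\big)\le G\omega(t-s)/T'.
\]
It follows that
\[
\int_s^tR_h(u)\,du\ge(1-3\delta)(1+8\delta)J>(1+3\delta)J .
\]
On the other hand, \eqref{eq:good}, \eqref{eq:drops} and $\ell\le\alpha=\delta^2J$ bound the same integral by $(1+\delta)(1+\delta+2\delta^2)J\le(1+3\delta)J$. This contradiction proves the lemma.
\end{proof}

\subsubsection{From near balance to exact balance}

\begin{lemma}\label{le:end}
From any initial state, $\E[\tau]\le2mn$. If $\lVert N(0)-c\rVert\le D$, then
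\[
\E[\tau]=O\Big(m\log\Big(1+\frac D{mq}\Big)+\Lambda\Big).
\]
\end{lemma}

\begin{proof}
Let $h^*$ be the smallest level with $\sum_ib_i(h^*)\ge n$. Since $\sum_ib_i(h)\le hn$, we have $h^*\ge1$. Choose a positive $h_*\in[h^*-1/q,h^*)$ such that no slot has its height in $(h_*,h^*)$. In every state,
\begin{equation}\label{eq:EV}
E_{h^*}\le V_{h^*}\qquad\text{and}\qquad V_{h_*}\le E_{h_*}.
\end{equation}
If $E_{h^*}=V_{h_*}=0$, then all occupied slots have height at most $h^*$ and all vacant slots have height at least $h^*$, so the state is balanced. It is therefore enough to bring $\min\{E_h,V_h\}$ to zero at the two levels $h=h_*,h^*$. This minimum is at most $n$, and it drops at rate at least $1/m$ while positive. The first claim follows.

For the second claim we use two facts. First, a server in $\cO_h$ with $h\ge h_*$ has $N_i\ge h^*c_i\ge c_i\ge q$. Second, $b_i(h_*)\ge c_i-1$, so $E_{h_*}\le D+m$. We divide the evolution into three phases.

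\smallskip
{\it Phase 1: clearing the high slots.} Let $h_+=h^*+1/q$. This phase ends when $E_{h_+}=0$. Until then $\cO_{h_+}$ is nonempty, and so is $\cU_{h^*}$ by \eqref{eq:EV}. Since $b_i(h_+)\ge b_i(h^*)+1$, every server belongs to $\cU_{h_+}$ or to $\cO_{h^*}$. Thus $Y=E_{h_+}+E_{h^*}$ satisfies
\[
\cD Y=R_{h_+}+R_{h^*}\ge\frac qm\big(|\cU_{h_+}|+|\cO_{h^*}|\big)\ge q .
\]
Also $\cD Y\ge R_{h^*}\ge E_{h^*}/m\ge Y/(2m)$.

\smallskip
{\it Phase 2: filling the low slots.} Let $h_-=h_*-1/q$. This phase ends when $V_{h_-}=0$, and is skipped if $h_-\le0$. While it lasts, $\cU_{h_-}$ and $\cU_{h_*}$ are nonempty, and so is $\cO_{h_*}$ by \eqref{eq:EV}. Every server belongs to $\cO_{h_-}$ or to $\cU_{h_*}$. A server in $\cO_{h_-}$ has
\[
N_i\ge\max\{1,h_-q\}\ge\max\{1,q-2\}\ge q/3.
\]
As in Phase 1, $Y=V_{h_-}+V_{h_*}$ therefore satisfies $\cD Y\ge q/3$ and $\cD Y\ge E_{h_*}/m\ge Y/(2m)$.

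In both phases, $\cD Y\ge(q+Y/m)/5$ and $Y\le2E_{h_*}\le2(D+m)$. By \eqref{eq:drift}, each has mean length at most
\[
5m\log\Big(1+\frac{2(D+m)}{mq}\Big)\le10\,m\log\Big(1+\frac D{mq}\Big)+\frac{10m}q .
\]

\smallskip
{\it Phase 3: the remaining slots.} From now on, all slots above $h_+$ are vacant and all slots at or below $h_-$ are occupied. Let $h\in\{h_*,h^*\}$. Each of the intervals $(h_-,h]$ and $(h,h_+]$ has length at most $2/q$, so it contains at most $3c_i/q$ slots of server $i$. Hence $E_h\le3N_{\cO_h}/q$ and $V_h\le3\rho\,|\cU_h|$. When $\min\{E_h,V_h\}=k\ge1$, this gives
\[
R_h\ge\frac{qk}{3m}\max\Big\{1,\frac k{3\rho}\Big\}.
\]
The mean time for the minimum to reach zero is thus at most
\[
\frac{3m}q\sum_{k\ge1}\frac1k\min\Big\{1,\frac{3\rho}k\Big\}=O(\Lambda).
\]
Summing over the two levels and the three phases proves the lemma.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:main}}

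{\it Upper bound.} Apply Lemma~\ref{le:barrier} with $\delta=\epsilon/20$, so that $T'\le(1+\epsilon/2)T$. By Lemma~\ref{le:end} and the Markov property, the time spent after $T'$ on the exceptional event contributes at most $2/(mn)\le\Lambda$ to $\E[\tau]$. Outside that event,
\[
\lVert N(T')-c\rVert=2\max_A\,(N_A(T')-c_A)\le D:=2\kappa\max r .
\]
By \eqref{eq:L}, we have $\ell\le5(2L+\log^+q)$, $L\ge\log2$ and $L^2=O(m+\log^2\rho)$. So \eqref{eq:r2} gives
\[
D=O\Big(\epsilon^{-4}\big[m\log(e\rho)+\log^2\rho+(\log^+q)^2\big]\Big).
\]
The function $\log(1+x)$ is subadditive and at most $\min\{x,\sqrt x\}$. Using the square root for the middle term of $D$, we get
\[
m\log\Big(1+\frac D{mq}\Big)=O\Big(\epsilon^{-4}\Big[\Lambda+\sqrt{\frac mq}\,\log\rho+\frac{(\log^+q)^2}q\Big]\Big).
\]
The second term in brackets is at most $\sqrt{T\Lambda}$, because $\log\rho\le T$. The third is $O(q^{-1/2})=O(\sqrt{T\Lambda})$. Lemma~\ref{le:end} now yields, for an absolute constant $C'$,
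\[
\E[\tau]\le(1+\epsilon/2)T+C'\epsilon^{-4}\big(\Lambda+\sqrt{T\Lambda}\big).
\]
The upper bound follows from $C'\epsilon^{-4}\sqrt{T\Lambda}\le\frac12\epsilon T+\frac12C'^2\epsilon^{-9}\Lambda$.

\smallskip
{\it Lower bound.} Let $k$ attain the maximum in \eqref{eq:T}, and put $A=\{k+1,\dots,m\}$ and $w=c_A/n$. In a balanced state, $N_ic_j\le(N_j+1)c_i$ for all $i,j$. Summing over all $j$ and over $i\in A$ gives $N_A\le M:=\lfloor(n+m)w\rfloor$.

Start with all clients at server $m$. Under any of the rules considered, a client stays in $A$ at least until she samples one of the first $k$ servers. These waiting times are independent exponentials of rate $k/m$, and all but $M$ of them must elapse by time $\tau$. Hence
\[
\E[\tau]\ge\frac mk\sum_{M<j\le n}\frac1j\ge\frac mk\log\frac{n+1}{M+1}.
\]
Finally, $\frac{M+1}{n+1}\le w\big(1+\frac mn+\frac1{nw}\big)\le w(1+2/q)$. So $\E[\tau]\ge T-2m/q$. \qed

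\subsubsection{Proof of Proposition~\ref{pr:example}}

Place $p\rho$ clients at the fast server, $p+1$ clients at each of $\rho-1$ slow servers, and $p$ clients at every other server. From then on, the only possible moves go from a slow server with $p+1$ clients to the fast server. They remain possible until all $\rho-1$ such servers have lost a client, and each of these servers loses one at rate $(p+1)/m$. Since $q\ge p$,
\[
\E[\tau]=\frac m{p+1}\sum_{j=1}^{\rho-1}\frac1j\ge\frac m{2q}\max\{1,\log\rho\}\ge\frac\Lambda4 .
\]
Theorem~\ref{th:main} gives $\tb\ge T-2\Lambda$ and $\tb=O(T+\Lambda)$, and the second claim follows. \qed

\section{Homogeneous systems}

We now assume that the capacities are equal and that $n\ge m$. Then $q=n/m$ and $T=\frac m{m-1}\log m$. Let $p\ge1$ be an integer nearest to $n/m$, and define
\[
d=|n-pm|\le\frac m2,\qquad F=\frac m{p+1}\sum_{k\ge1}\frac1{k(k+d)} .
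\]
The series equals $\pi^2/6$ for $d=0$, and $\frac1d\sum_{j=1}^d\frac1j$ for $d\ge1$.

\subsection{Time to reach balance}

\begin{theorem}\label{th:hom}
Consider homogeneous systems with $n\ge m\ge2$.
\begin{enumerate}
\item[(i)] We have $|\tb-F|=O(\log m)$, and
\[
\tb=\Theta\Big(\log m+\frac{m^2}n\cdot\frac{\log(d+2)}{d+1}\Big).
\]
\item[(ii)] If $m\to\infty$ and $n/(m^{3/2}\sqrt{\log m})\to\infty$, then
\[
\tb=\log m+F+o(1).
\]
\item[(iii)] As $m\to\infty$, uniformly over all positive multiples $n$ of $m$,
\[
\tb=(1+o(1))\Big(\log m+\frac{\pi^2}6\cdot\frac{m^2}{n+m}\Big).
\]
\end{enumerate}
\end{theorem}

\noindent\emph{Remarks}
\begin{enumerate}
\item The lower bound of order $m^2/n$ in \cite{GLMPS,BKLM} assumes that $m$ divides $n$. Part (i) shows how much this matters. For $n=\lfloor3m/2\rfloor$ the balancing time is $\Theta(\log m)$, while the bound of \cite{BKLM} is $O(m)$.
\item The two terms in (ii) come from successive stages. It takes time about $\log m$ to drain a server that holds every client. It then takes time about $F$ to match the last surplus clients with the last vacancies.
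\end{enumerate}

\subsection{Proofs}

Write $y_i=N_i-p$, and call a state {\it flat} if $|y_i|\le1$ for all $i$. No move increases $\max_i|y_i|$, so a flat state stays flat. We first show that a flat state is reached quickly. After that, the dynamics reduce to an explicit pure death process.

\subsubsection{Reaching a flat state}

\begin{lemma}\label{le:flat}
Let $\Delta=\max_i|y_i(0)|$. The mean time to reach a flat state is $O(\min\{1,\Delta/p\}\log m)$.
\end{lemma}

\begin{proof}
We may assume that $\Delta\ge2$. Put $z_i=(|y_i|-1)^+$ and
\[
\Phi=\sum_i\frac{z_i(z_i+1)}2\le\sum_iz_i^2 .
\]
The summand is a convex function of the integer $y_i$, so no move increases $\Phi$. The flat states are those with $\Phi=0$. Let $P=\{i:y_i\ge0\}$ and $Q=\{i:y_i\le0\}$, and put $X=\sum_iz_i=z_P+z_Q$.

If $i\in P$, $j\in Q$ and $z_i+z_j>0$, then a move from $i$ to $j$ is accepted. It occurs at rate at least $p/m$ and lowers $\Phi$ by $z_i+z_j$. Hence
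\begin{equation}\label{eq:phi1}
\cD\Phi\ge\frac pm\big(|Q|\,z_P+|P|\,z_Q\big)\ge\frac{pX}4 .
\end{equation}
The last inequality is clear if $|P|,|Q|\ge m/4$. If $|Q|<m/4$, then
\[
\frac m2\ge\sum_iy_i\ge(m-|Q|+z_P)-(|Q|+z_Q)>\frac m2+z_P-z_Q .
\]
So $z_Q\ge X/2$ and $|P|\ge3m/4$, which suffices. The case $|P|<m/4$ is symmetric.

Next, at least half of the servers $j$ have $N_j\le2n/m\le3p$, and hence $y_j\le2p$. If $z_i\ge4p$, then $y_i>0$, and a move from $i$ to such a server lowers $\Phi$ by at least $z_i-2p\ge z_i/2$. These moves from $i$ have total rate at least $z_i/2$. Thus $\cD\Phi\ge\frac14\sum_{i:z_i\ge4p}z_i^2$. Together with \eqref{eq:phi1}, this gives
\begin{equation}\label{eq:phi2}
\Phi\le4pX+\sum_{i:z_i\ge4p}z_i^2\le20\,\cD\Phi .
\end{equation}

We also have $X\ge\sqrt\Phi$ and $X\ge\Phi/\Delta$. So \eqref{eq:phi1} and \eqref{eq:phi2} show that $\cD\Phi\ge(p\sqrt\Phi+\lambda\Phi)/24$, both for $\lambda=1$ and for $\lambda=p/\Delta$. By \eqref{eq:drift}, the mean time to reach a flat state is at most
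\[
\frac{48}\lambda\log\Big(1+\frac{\lambda\sqrt{\Phi(0)}}p\Big).
\]
For $\lambda=1$, use $\sqrt{\Phi(0)}\le n+pm\le3pm$. For $\lambda=p/\Delta$, use $\sqrt{\Phi(0)}\le\Delta\sqrt m$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:hom}}

Take the level $h=p/q$, so that $b_i(h)=p$ for all $i$, and let $Z=\min\{E_h,V_h\}$. Since $|E_h-V_h|=d$, we have $E_hV_h=Z(Z+d)$. A balanced state has $Z=0$, and a flat state with $Z=0$ is balanced. Moreover, $N_i\le(p+1)y_i$ for $i\in\cO_h$, and $|\cU_h|\le V_h$. So $Z$ drops by one at rate
\begin{equation}\label{eq:Zrate}
R_h\le\frac{p+1}m\,Z(Z+d),\qquad\text{with equality in flat states.}
\end{equation}

\smallskip
{\it Upper bounds.} By \eqref{eq:Zrate}, the mean time to reach balance from a flat state is at most $F$. Lemma~\ref{le:flat} therefore gives $\tb\le F+O(\log m)$.

Under the assumptions of (ii), we first apply Lemma~\ref{le:barrier} with $\delta=(\log m)^{-2}$. Then $T'=\log m+o(1)$. As before, the exceptional event adds at most $2/(mn)$ to the mean. Outside it, taking singletons for $A$ and using \eqref{eq:r2}, we get
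\[
\max_i|y_i(T')|\le3\kappa\ell+\tfrac12=O\big((\log m)^8\log(mn)\big).
\]
For large $m$ we have $p\ge\sqrt m$, so $\log(mn)=O(\log p)$. By Lemma~\ref{le:flat}, a flat state is reached after a further mean time $O((\log p)^{10}/p)=o(1)$. Hence $\tb\le\log m+F+o(1)$.

\smallskip
{\it Lower bounds.} Start with all clients at one server. A client whose clock has not rung is still there, and at most $\lceil q\rceil$ clients can remain there at time $\tau$. So
\begin{equation}\label{eq:low1}
\tb\ge\sum_{\lceil q\rceil<j\le n}\frac1j\ge\max\Big\{\frac13,\ \log m-\frac2q\Big\}.
\end{equation}
Initially $Z=\min\{n-p,(m-1)p\}\ge m-1$. Fix an integer $K$ with $1\le K\le m-1$. When $Z$ reaches $K$, the initial server holds at most $p+K+d$ clients. Counting clocks as above, this takes mean time at least $\log^+\frac{n+1}{p+K+d+1}$. Afterwards $Z$ must leave each of the values $K,K-1,\dots,1$, at rates bounded by \eqref{eq:Zrate}. Since $\sum_{k>K}k^{-2}\le1/K$,
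\begin{equation}\label{eq:low2}
\tb\ge\log^+\frac{n+1}{p+K+d+1}+F-\frac m{(p+1)K}.
\end{equation}

\smallskip
{\it Conclusion.} Taking $K=m-1$ gives $\tb\ge F-1$. With \eqref{eq:low1} and the upper bound, this proves (i), because $F=\Theta\big(\frac{m^2}n\frac{\log(d+2)}{d+1}\big)$.

In (ii) we have $p/\sqrt{m\log m}\to\infty$. If $d\le\sqrt{m\log m}$, then \eqref{eq:low2} with $K=\lfloor\sqrt m\rfloor$ gives $\tb\ge\log m+F-o(1)$. If $d>\sqrt{m\log m}$, then $F=O(\sqrt{m\log m}/p)=o(1)$, and \eqref{eq:low1} gives the same bound.

For (iii), we have $d=0$ and $F=\frac{\pi^2}6\frac{m^2}{n+m}$. If $n\le m^{7/4}$, then $\log m=o(F)$ and we apply (i). Otherwise we apply (ii). \qed

\section{Related work}

Goldberg \cite{G} analyzed RLS on identical servers; in the present time scale his bound is $O(m^2)$. Ganesh et al.\ \cite{GLMPS} formulated the continuous-time model used here, and obtained their bound by following the maximum load. They also gave the lower bounds of order $\log m$ and $m^2/n$. Our lower bounds extend their argument of counting the clients that have not yet had a chance to move.

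The closest work is that of Berenbrink et al.\ \cite{BKLM}. Their main tool is a coupling which shows that, on identical servers, reversing moves cannot speed up balancing. We do not use this coupling. Like Section 4, their proof ends with a phase in which all loads are within one of the average. The function $\Phi$ of Lemma~\ref{le:flat} is a variant of the quadratic potentials in \cite{EKM,G}.

For heterogeneous systems, Yun and Prouti\`ere \cite{YP} study RLS in a broader model, where the service speed depends on both the client and the server. They bound the time needed to bring the welfare close to that of the proportionally fair allocation, rather than the time to reach an exact equilibrium. Berenbrink, Hoefer and Sauerwald \cite{BHS} and Adolphs and Berenbrink \cite{AB} consider servers with different speeds on a graph, under a different protocol in which clients move simultaneously with damped probabilities. The bound for exact equilibria in \cite{AB} is polynomial in the largest speed, and requires the speeds to be multiples of a common unit. Theorem~\ref{th:main} needs no such condition.

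Counting the clients above a given height is a standard device in balanced allocations \cite{ABKU}. The first-contact argument of Lemma~\ref{le:barrier} is modeled on comparison arguments for Hamilton--Jacobi equations and their monotone approximations \cite{CL}, although no result from that theory is used.

\section{Conclusion}

We have bounded the time that RLS takes to reach an exact equilibrium for arbitrary server capacities. When $\Lambda=o(T)$, this time is asymptotic to the explicit quantity $T$, and no rule based on the same samples does asymptotically better. For identical servers and $n\ge m$, we have determined its order. As $m\to\infty$, we have also found its value up to $o(1)$ when $n\gg m^{3/2}\sqrt{\log m}$.

Several questions remain. When $\Lambda$ dominates $T$, Theorem~\ref{th:main} has the right order for the systems of Proposition~\ref{pr:example}, but not for every system. Theorem~\ref{th:hom} indicates that the answer then depends on how the shares are rounded, and a formula covering all capacities would be of interest. We have not tried to optimize the factor $\epsilon^{-9}$. Finally, our proofs use the fact that every server can be sampled from every other. They do not cover migration along the edges of a graph, another problem raised in \cite{GLMPS}.

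\end{document}
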